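# Project Choice with Inconclusive Breakthroughs and General Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who does not know her ability meets projects at random and learns from their outcomes. For two abilities, two project qualities and conclusive breakthroughs, Pourbabaee (2024) shows that the smooth optimum is unique and has cutoff form. I extend this result to any ability distribution with finite moments and any quality distribution with a finite total meeting rate, so breakthroughs may be inconclusive. I keep three features of his model: a common flow cost, a common prize, and a success rate equal to ability times quality. The optimum is unique among bounded measurable value functions. The agent uses a reservation quality that strictly decreases as her belief improves in the likelihood ratio order. Monotonicity can fail under first order stochastic dominance or without the product form. In the original model with conclusive breakthroughs and two projects, I also prove that the cutoff for the inferior project is either increasing or U-shaped in the meeting rate, and I give the exact condition for each case.

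## 1 Introduction

When an agent learns about her own ability by working on projects, a single success rarely settles the matter. A mediocre venture capitalist sometimes backs a winner, and a weak research team sometimes makes a discovery. Abilities and projects also come in more than two grades. This paper asks whether project choice still follows a cutoff rule in such an environment.

The starting point is Pourbabaee (2024). His agent has high or low ability and meets projects of two qualities subject to search frictions. Each match is a stopping problem whose exit option, the value of returning to search, is endogenous. His Theorems 1 and 2 show that there is a unique optimum with $C^1$ value functions, and that each project is accepted on an increasing interval of beliefs, possibly empty. The proof uses closed forms, which are available because the low type never succeeds. His model section leaves out inconclusive breakthroughs as intractable.

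The difficulty is that a better belief raises both the value of the current project and the value of waiting for a better one. When breakthroughs are inconclusive, the reward from a success is also an unknown function of the belief. With many projects, the exit option depends on many free boundaries at once.

I let ability $\theta\geq0$ have any distribution with finite moments, and I let projects of quality $\lambda>0$ arrive according to any finite measure. Success occurs at rate $\lambda\theta$, and all projects have the same cost and prize. The main result is that the agent accepts exactly the projects above a *reservation quality* $\ell(\pi)$, which is strictly decreasing in her belief $\pi$ in the likelihood ratio order. A more reputable agent is therefore less selective. With two abilities, this gives increasing intervals for inconclusive breakthroughs and any number of projects.

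The proof does not solve for the value functions. It divides each of them by the expected flow of rewards from success, and shows that these ratios fall as the belief improves.

### 1.1 Organization of Results

Section 2 presents the model. Section 3 constructs the optimum and proves the main result, Theorem 1. Theorem 2 specializes it to two abilities, where $C^1$ regularity is now a conclusion.

Section 4.1 shows that the likelihood ratio order cannot be replaced by first order stochastic dominance, and that the product form cannot simply be dropped. Section 4.2 returns to the original model. There, Pourbabaee (2024, Section 4.2) finds numerically that the cutoff for the inferior project can be U-shaped in the meeting rate, and leaves a proof open. Theorem 3 determines the shape for all parameter values of that model. Section 5 concludes, and the longer proofs are in the appendix.

### 1.2 Related Literature

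The model and its formulation as a fixed point are due to Pourbabaee (2024). My acceptance criterion (3.7) generalizes the equation that he derives for the cutoff of the inferior project. The step from conclusive to inconclusive news parallels the step from Keller, Rady and Cripps (2005) to Keller and Rady (2010), where the safe alternative has an exogenous payoff.

Camargo (2007) obtains cutoff rules for a class of two-armed bandits with correlated arms. Eeckhout and Weng (2015) study experimentation in which different actions are informative about one common state. Here the agent must in addition wait for an arm to become available. In Gonzalez and Shi (2010), workers learn about their job-finding ability from search itself, whereas here learning takes place inside matches. With known ability, my reservation rule is of the kind in McCall (1970).

Monotonicity in beliefs is a classical theme for partially observed Markov decision processes. Albright (1979) obtains monotone policies with two states and describes the obstacles with more. Lovejoy (1987) gives conditions for monotone values and for myopic bounds on policies. Krishnamurthy and Wahlberg (2009) give conditions for a Gittins index that is monotone in the likelihood ratio order. I borrow two standard devices from this literature: unnormalized beliefs, and carrying an order property through value iteration. The property that I carry is a form of total positivity (Karlin, 1968). It places every match in the monotone case of optimal stopping (Chow, Robbins and Siegmund, 1971).

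## 2 Model

### 2.1 Agent, Projects and Beliefs

**Agent.** The agent discounts at rate $r>0$. Her ability $\theta\in[0,\infty)$ is fixed and unknown to her.

**Projects.** While unmatched, she meets projects of observable quality $\lambda\in(0,\infty)$ at rate $\nu(d\lambda)$. The measure $\nu$ has finite total mass $m\geq0$. An accepted project costs $c>0$ per unit of time and succeeds at rate $\lambda\theta$. A success pays one and ends the match. She may quit at any time. After a success or a quit, she returns to search.

The model of Pourbabaee (2024) is the special case
$$\theta\in\{0,1\},\qquad \nu=\kappa(\varphi_a\delta_{\lambda_a}+\varphi_b\delta_{\lambda_b}),\qquad c<\lambda_a<\lambda_b, \tag{2.1}$$
where $\kappa$ is the meeting rate, $\varphi_a,\varphi_b>0$, and $\delta$ denotes a point mass.

**Beliefs.** Let $\mathcal N$ be the set of finite measures on $[0,\infty)$ with all moments finite, and let $|\mu|$ be the mass of $\mu$. Let $\mathcal P\subset\mathcal N$ be the probability measures, and put $\mathcal P^\circ=\mathcal P\setminus\{\delta_0\}$. Write $\mu_x$ and $\theta\mu$ for the measures with densities $e^{-\theta x}$ and $\theta$ with respect to $\mu$.

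Working for time $t$ on quality $\lambda$ gives *exposure* $x=\lambda t$. At belief $\pi$, exposure $x$ passes without success with probability $|\pi_x|$, and the posterior is then $\pi_x/|\pi_x|$. Mean ability is $\bar\theta(\pi)=|\theta\pi|$. A success at $\pi\in\mathcal P^\circ$ moves the belief to $\pi^+=\theta\pi/\bar\theta(\pi)$.

**Ordering of beliefs.** Write $\mu\preceq\mu'$ if these measures have densities $f,f'$ with respect to a common measure such that $f'(t)f(s)\geq f'(s)f(t)$ for all $s<t$. This *likelihood ratio order* is unaffected by scaling. It has the following properties.

- **(O1)** If $\mu\preceq\mu'$, then $\mu_x\preceq\mu'_x$ and $\theta\mu\preceq\theta\mu'$. Moreover, $\mu_x\preceq\mu\preceq\theta\mu$ for every $\mu$ and $x\geq 0$.
- **(O2)** If $\pi\preceq\pi'$, then $(1-s)\pi+s\pi'$ increases with $s\in[0,1]$.
- **(O3)** If $\pi\preceq\pi'$, then $\pi'$ first order stochastically dominates $\pi$. In particular, $\bar\theta(\pi)<\bar\theta(\pi')$ unless $\pi=\pi'$.

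The first two follow directly from the definition. For the third, integrate the defining inequality over $s\leq z<t$ for each $z$. For functions of beliefs, "increasing" and "decreasing" refer to this order and are meant weakly.

### 2.2 Value Functions and Matching Sets

Let $w(\pi)$ be the value of being unmatched, and $v_\lambda(\pi)$ the value of holding a project of quality $\lambda$. I extend value functions to $\mathcal N$ by homogeneity, so that $w(\mu)=|\mu|\,w(\mu/|\mu|)$ and the zero measure has value zero.

Within a match, the only observation is whether success has occurred. A stopping rule is therefore a deadline $t$, and
$$v_\lambda(\pi)=\sup_{t\geq0}\left\{\int_0^te^{-rs}\Big[\lambda\big(|\theta\pi_{\lambda s}|+w(\theta\pi_{\lambda s})\big)-c|\pi_{\lambda s}|\Big]ds+e^{-rt}w(\pi_{\lambda t})\right\}. \tag{2.2}$$
This defines $v_\lambda\geq w$ for every $\lambda>0$, whether or not $\lambda$ is in the support of $\nu$. The value of search and the matching set satisfy
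$$rw(\pi)=\int\big(v_\lambda(\pi)-w(\pi)\big)\,\nu(d\lambda),\qquad \mathcal M=\{(\lambda,\pi):v_\lambda(\pi)>w(\pi)\}. \tag{2.3}$$
An *optimal tuple* is a solution $\langle w,v,\mathcal M\rangle$ of (2.2) and (2.3) in which $w$ is bounded on $\mathcal P$ and Borel for the total variation metric. I write $\mathcal M_\lambda$ for the section of $\mathcal M$ at $\lambda$.

**Known ability.** Suppose that $\theta$ is known, and let $y_\lambda=\lambda\theta$ be the success rate. Then (2.2) gives
$$v_\lambda-w=\frac{(y_\lambda-c-rw)^+}{r+y_\lambda}.$$
By (2.3), $rw$ is the root of the strictly increasing function $u\mapsto u-\int\frac{(y_q-c-u)^+}{r+y_q}\nu(dq)$. Evaluating this function at $u=y_\lambda-c$ shows that $\lambda$ is accepted if and only if
$$y_\lambda-c>\int\frac{(y_q-y_\lambda)^+}{r+y_q}\,\nu(dq). \tag{2.4}$$
This argument does not use the product form of the success rates.

## 3 The Optimum as a Fixed Point

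I first hold fixed the value that follows a success, and study the problem up to that success. If this continuation value has certain monotonicity properties, the agent uses a monotone reservation rule. I then show that her resulting value has the same properties, so they pass to the fixed point.

### 3.1 Reduction to a Single Breakthrough

Put $\rho=r/\lambda$, the discount rate per unit of exposure, and let $\eta$ be the image of $\nu$ under $\lambda\mapsto r/\lambda$. Given a value $U$ after a quit and a value $Y$ after a success, define
$$F(\mu)=|\theta\mu|+Y(\theta\mu),\qquad V_\rho(\mu)=\sup_{T\geq0}\left\{\int_0^Te^{-\rho x}F(\mu_x)\,dx+e^{-\rho T}U(\mu_T)\right\}, \tag{3.1}$$
$$\Gamma(U,Y)(\mu)=\frac{c|\mu|+\int V_\rho(\mu)\,\eta(d\rho)}{r+m}. \tag{3.2}$$
Thus $F$ is the expected reward from success per unit of exposure. For every $\rho\geq0$,
$$|\mu|=\int_0^Te^{-\rho x}\big(\rho|\mu_x|+|\theta\mu_x|\big)dx+e^{-\rho T}|\mu_T|. \tag{3.3}$$
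Change variables to $x=\lambda s$ in (2.2), and add $c/r$ times (3.3). This shows that $w$ solves (2.2) and (2.3) if and only if $U(\mu)=w(\mu)+\frac cr|\mu|$ solves $U=\Gamma(U,U)$. In that case $V_{r/\lambda}=v_\lambda+c/r$ on $\mathcal P$.

Let $B=(c+m)/r$. Let $\mathcal K$ be the set of positively homogeneous functions $U$ on $\mathcal N$ such that, for all $\mu,\mu'\in\mathcal N$,
$$U(\mu)\leq U(\mu+\mu')\leq U(\mu)+U(\mu'),\qquad \tfrac cr|\mu|\leq U(\mu)\leq B|\mu|.$$
This set is complete under the supremum norm on $\mathcal P$. Its members are convex. They are also $B$-Lipschitz in total variation, because $\mu\leq\mu'+(\mu-\mu')^+$.

**Lemma 1 (Contraction).** *For each $Y\in\mathcal K$, the map $\Gamma(\cdot,Y)$ is a contraction on $\mathcal K$. Denote its fixed point by $\Lambda Y$. Then $\Lambda$ is also a contraction on $\mathcal K$, and its fixed point gives the unique optimal tuple.*

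*Proof.* Let $U,Y\in\mathcal K$. Homogeneity and the first two inequalities defining $\mathcal K$ pass to $V_\rho$ and to $\Gamma(U,Y)$. By (3.3), $U\leq V_\rho\leq1+B$ on $\mathcal P$. Since $c+m(1+B)=(r+m)B$, it follows that $\Gamma(U,Y)\in\mathcal K$.

For any bounded measurable arguments, (3.3) also gives
$$\|\Gamma(U,Y)-\Gamma(\tilde U,\tilde Y)\|\leq\frac m{r+m}\max\{\|U-\tilde U\|,\|Y-\tilde Y\|\}. \tag{3.4}$$
Hence $\Gamma(\cdot,Y)$ and $\Lambda$ are contractions. The fixed point of $\Lambda$ solves $U=\Gamma(U,U)$, and (3.4) excludes any other bounded measurable solution. ∎

Let $\mathcal C$ be the set of $Y\in\mathcal K$ with the following properties.

- **(C1)** $Y$ is increasing on $\mathcal P$.
- **(C2)** For every $x\geq0$, the ratio $Y(\pi_x)/Y(\pi)$ is decreasing on $\mathcal P^\circ$.
- **(C3)** $\Gamma(Y,Y)\leq Y$.

Property (C2) says that at a better belief, the event of no success over exposure $x$ carries less value relative to the current value. The set $\mathcal C$ is closed. It contains $\mu\mapsto B|\mu|$, by (O3) and Lemma 1.

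Until Theorem 1, fix $Y\in\mathcal C$, put $U=\Lambda Y$, and let $F$ and $V_\rho$ be given by (3.1).

**Lemma 2 (Monotone values).** *The functions $U$ and $V_\rho$ are increasing on $\mathcal P$, and $\Gamma(U,U)\leq U$.*

The proof is in Appendix A.1. The next lemma shows that these values rise proportionally less than $F$ does.

**Lemma 3 (Monotone ratios).** *On $\mathcal P^\circ$, the ratios $\bar\theta/F$, $U/F$ and $V_\rho/F$ are decreasing, and $1/F$ is strictly decreasing.*

*Proof.* Since $F(\pi)=\bar\theta(\pi)(1+Y(\pi^+))$, the claims about $\bar\theta/F$ and $1/F$ follow from (O1), (O3) and (C1).

Next, with $\sigma=\pi^+$,
$$\frac{F(\pi_x)}{F(\pi)}=\frac1{1+Y(\sigma)}\,|\sigma_x|+\frac{Y(\sigma)}{1+Y(\sigma)}\,\frac{Y(\sigma_x)}{Y(\sigma)}.$$
This is a weighted average of $|\sigma_x|$ and $Y(\sigma_x)/Y(\sigma)$, which are decreasing in $\sigma$ by (O3) and (C2). The second term is the smaller one, by (C1) and $\sigma_x\preceq\sigma$, and its weight is increasing. Hence $F(\pi_x)/F(\pi)$ is decreasing in $\pi$.

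Now take any $\tilde U\in\mathcal K$ such that $\tilde U/F$ is decreasing. The value in (3.1) with exit option $\tilde U$, divided by $F(\pi)$, equals
$$\sup_{T\geq0}\left\{\int_0^Te^{-\rho x}\frac{F(\pi_x)}{F(\pi)}\,dx+e^{-\rho T}\,\frac{\tilde U(\pi_T)}{F(\pi_T)}\,\frac{F(\pi_T)}{F(\pi)}\right\}.$$
Every ratio here is positive and decreasing in $\pi$, so the supremum is decreasing. Thus $\Gamma(\tilde U,Y)/F$ is decreasing.

The set of such $\tilde U$ is therefore invariant under $\Gamma(\cdot,Y)$. It is closed and contains $\mu\mapsto\frac cr|\mu|$, so it contains $U$. Taking $\tilde U=U$ in the last display gives the claim for $V_\rho/F$. ∎

### 3.2 Reservation Rule and Verification

For $\gamma\geq0$ and $\mu\in\mathcal N$ with $|\theta\mu|>0$, define
$$D(\gamma,\mu)=rF(\mu)-c\big(\gamma|\mu|+|\theta\mu|\big)-\int(\gamma-\rho)^+V_\rho(\mu)\,\eta(d\rho). \tag{3.5}$$
This function is continuous in $\gamma$, and $D(0,\mu)\geq r|\theta\mu|>0$. Also,
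$$D(\gamma',\mu)\leq D(\gamma,\mu)-c|\mu|(\gamma'-\gamma)\qquad\text{for }\gamma'\geq\gamma. \tag{3.6}$$
It therefore has a unique root $g(\mu)>0$, which is unaffected by scaling $\mu$. By Lemma 3, $D(\gamma,\pi)/F(\pi)$ is strictly increasing in $\pi$ for each $\gamma>0$. Hence *$g$ is strictly increasing on $\mathcal P^\circ$.*

**Proposition 1 (Reservation rule).** *For $\pi\in\mathcal P^\circ$, one has $V_\rho(\pi)>U(\pi)$ if and only if $\rho<g(\pi)$. In (3.1), it is optimal to stop at the first $x$ with $g(\pi_x)\leq\rho$, and never to stop if there is none. The maps $x\mapsto U(\pi_x)$ and $x\mapsto V_\rho(\pi_x)$ are $C^1$, and*
$$\frac d{dx}U(\pi_x)=-h(\pi_x)\,U(\pi_x),\qquad\text{where } h=\frac FU-g.$$

To reproduce (C2), I need $h$ to be increasing. This is not immediate, because $h$ is the difference of two increasing functions.

**Proposition 2 (Invariance).** *The function $h$ is increasing on $\mathcal P^\circ$. Consequently, $\Lambda$ maps $\mathcal C$ into itself.*

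The two propositions are proved in Appendices A.2 and A.3. Together they give the main result.

**Theorem 1 (Unique monotone optimum).** *Let $r,c>0$, let $\nu$ be any finite measure on $(0,\infty)$, and let the success rate be $\lambda\theta$. On the set $\mathcal P$ of beliefs with finite moments, there is exactly one optimal tuple $\langle w,v,\mathcal M\rangle$. It has the following properties.*

*(i) The functions $w$ and $v_\lambda$ are convex, Lipschitz in total variation, and increasing in the likelihood ratio order. They are $C^1$ along every path $x\mapsto\pi_x$.*

*(ii) There is a function $\ell:\mathcal P\to(0,\infty]$, finite except at $\delta_0$ and strictly decreasing in the likelihood ratio order, such that*
$$\mathcal M=\{(\lambda,\pi):\lambda>\ell(\pi)\}.$$
*It is optimal to quit a project when $\ell$ first reaches its quality.*

*(iii) The difference $\lambda-\ell(\pi)$ has the same sign as*
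$$\Delta(\lambda,\pi):=\lambda\bar\theta(\pi)\big(1+w(\pi^+)\big)-c-\int_{q>\lambda}\Big(1-\frac\lambda q\Big)\Big(v_q(\pi)+\frac cr\Big)\nu(dq), \tag{3.7}$$
*where the first term is zero at $\pi=\delta_0$.*

*Proof.* Lemma 1 gives existence and uniqueness. The set $\mathcal C$ is nonempty and closed, and it is invariant under $\Lambda$ by Proposition 2. It therefore contains the fixed point of $\Lambda$, so all the preceding results apply with $Y=U$.

Part (i) follows from the proof of Lemma 1, Lemma 2 and Proposition 1. On $\mathcal P^\circ$, part (ii) is Proposition 1 with $\ell=r/g$. Substituting $U=w+c/r$ and $V_{r/q}=v_q+c/r$ in (3.5) gives $\Delta(\lambda,\pi)=\frac\lambda rD(r/\lambda,\pi)$, which proves (iii). At $\delta_0$, one has $w=v_\lambda=0$ and $\Delta=-c$, so all claims hold with $\ell(\delta_0)=\infty$. ∎

The integral in (3.7) is the opportunity cost of being unavailable for better projects. The criterion contains no derivative of a value function, and it does not require the agent's belief to be one dimensional.

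**Example 1 (Gamma prior).** Suppose the prior is Gamma with shape $n_0$ and rate $x_0$. After $n$ successes and total exposure $x$, the belief is Gamma with shape $n_0+n$ and rate $x_0+x$. By Theorem 1, the reservation quality strictly falls with $n$ and strictly rises with $x$, for every $\nu$.

With two abilities $L<H$, I identify a belief with the probability $p$ of $H$. The order $\preceq$ is then the usual order on $[0,1]$. Breakthroughs are inconclusive when $L>0$.

**Theorem 2 (Increasing intervals).** *In the setting of Theorem 1, let $\theta\in\{L,H\}$ with $0\leq L<H$. Then $w$ and every $v_\lambda$ belong to $C^1[0,1]$, and*
$$\mathcal M_\lambda=\begin{cases}\emptyset&\text{if }\lambda\leq\ell(\delta_H),\\ (\alpha_\lambda,1]&\text{if }\ell(\delta_H)<\lambda\leq\ell(\delta_L),\\ [0,1]&\text{if }\lambda>\ell(\delta_L).\end{cases}$$
*In the middle case, $\alpha_\lambda$ is the unique zero of $\Delta(\lambda,\cdot)$ and is strictly decreasing in $\lambda$. For $\theta>0$, the number $\ell(\delta_\theta)$ is the unique solution of*
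$$\ell=\frac c\theta+\int\frac{(q-\ell)^+}{r+q\theta}\,\nu(dq).$$

*Proof.* Starting from any $p_0\in(0,1)$, the posterior after exposure $x$ is a smooth function of $x$ with negative derivative and range $(0,p_0]$. By Theorem 1(i), the value functions are therefore $C^1$ on $(0,1)$. They are convex and Lipschitz, so their derivatives extend continuously to the endpoints.

The set $\mathcal M_\lambda$ is relatively open by continuity, and it is an upper set by Theorem 1(ii). This gives the three cases. In the middle case, continuity of $\Delta(\lambda,\cdot)$ gives $\Delta(\lambda,\alpha_\lambda)=0$, that is, $\ell(\alpha_\lambda)=\lambda$. The claims about $\alpha_\lambda$ follow because $\ell$ is strictly decreasing. The last formula follows from (2.4). ∎

In the special case (2.1), this recovers the uniqueness and the interval structure in Theorems 1 and 2 of Pourbabaee (2024). His low cost regime is the case $\lambda_a>\ell(\delta_1)$.

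## 4 Qualitative Comparisons

### 4.1 Other Orders and Other Technologies

One may ask whether Theorem 1 holds for a weaker order on beliefs, or for arbitrary success rates. For the second question, consider two abilities and two projects $a,b$. Let their success rates $y_q^\theta>0$ be increasing in ability, with $y_a^\theta<y_b^\theta$. The contraction estimate (3.4) still gives uniqueness. The product form means that $y_b^H/y_a^H=y_b^L/y_a^L$.

**Proposition 3 (Limits of monotonicity).**

*(i) With success rate $\lambda\theta$, a project can be accepted at a belief $\pi$ and rejected at a belief that first order stochastically dominates $\pi$.*

*(ii) Whenever $y_b^H/y_a^H>y_b^L/y_a^L$, there are $r$, $c$ and meeting rates for which project $a$ is accepted at $p=0$ and rejected at $p=1$.*

*(iii) There are primitives with $y_b^H/y_a^H<y_b^L/y_a^L$ for which $\mathcal M_a$ is nonempty but does not contain $1$.*

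The proof is in Appendix A.4. By part (ii), an arbitrarily small departure from the product form can overturn monotonicity for some values of the other primitives. In the example for part (iii), the inferior project is accepted at intermediate beliefs because its successes are more informative.

### 4.2 Comparative Statics

Consider the original model (2.1). By (2.4), $\mathcal M_{\lambda_a}$ is nonempty if and only if
$$\kappa<\bar\kappa:=\frac{(\lambda_a-c)(r+\lambda_b)}{\varphi_b(\lambda_b-\lambda_a)}.$$
For $\kappa\in[0,\bar\kappa]$, let $\alpha(\kappa)$ be the unique zero of $\Delta(\lambda_a,\cdot)$. Then $\alpha(0)=c/\lambda_a$ and $\alpha(\bar\kappa)=1$.

**Theorem 3 (Response to the meeting rate).** *In the model (2.1), $\alpha$ is continuous. There is $\kappa^*\in[0,\bar\kappa)$ such that $\alpha$ is strictly decreasing on $[0,\kappa^*]$ and strictly increasing on $[\kappa^*,\bar\kappa]$. Moreover, $\kappa^*>0$ if and only if*
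$$\sum_{q\in\{a,b\}}\frac{\varphi_q(\lambda_q-c)}{r+\lambda_q}>\frac{\varphi_b(\lambda_b-\lambda_a)}{\lambda_a(r+\lambda_b)}\left[r+c+(\lambda_a-c)\Big(\frac{\lambda_a-c}{\lambda_b-c}\Big)^{r/\lambda_b}\right]. \tag{4.1}$$

Pourbabaee attributes the U-shape to a learning effect and an opposing opportunity cost effect. The proof in Appendix A.5 shows that, at a fixed belief, the first is concave in $\kappa$ and the second is convex. The cutoff can therefore turn only once. Both cases occur: (4.1) holds when $\varphi_a/\varphi_b$ is large, and fails when $r$ is large.

## 5 Concluding Remarks

Cutoff behavior in this search model does not depend on conclusive news or on binary types. With a common cost, a common prize and a multiplicative success rate, it holds for every prior with finite moments and every finite meeting measure. The reason is that the reward from success responds to reputation at least as strongly, in proportional terms, as any continuation value does.

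Proposition 3 shows that some restriction on success rates is needed. I do not characterize all the technologies that give monotone matching sets. I also leave open whether the cutoff turns only once in the meeting rate when breakthroughs are inconclusive.

## Appendix A Proofs

### A.1 Proof of Lemma 2

Consider the set of $\tilde U\in\mathcal K$ that are increasing on $\mathcal P$ and satisfy $\tilde U\leq Y$. It is closed and contains $Y$. I show that it is invariant under $\Gamma(\cdot,Y)$.

The operator $\Gamma$ is monotone in both arguments, so (C3) gives $\Gamma(\tilde U,Y)\leq Y$. It remains to show that the value $\tilde V_\rho$ in (3.1), with exit option $\tilde U$, is increasing.

Fix $T$ and $\pi\preceq\pi'$ in $\mathcal P^\circ$. Let $\xi\in[0,\infty]$ be the exposure at the first success, so that $\mathsf P_\pi(\xi>x)=|\pi_x|$. The expression in braces in (3.1) is $\mathsf E_\pi[\psi_\pi(\xi)]$, where
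$$\psi_\pi(x)=\begin{cases}e^{-\rho x}\big(1+Y(\theta\pi_x)/|\theta\pi_x|\big)&\text{if }x\leq T,\\ e^{-\rho T}\,\tilde U(\pi_T)/|\pi_T|&\text{if }x>T.\end{cases}$$
By (O1), (C1) and $\tilde U\leq Y$, the function $\psi_\pi$ is nonincreasing in $x$. Since $Y$ and $\tilde U$ are increasing, $\psi_\pi\leq\psi_{\pi'}$. By (O3), $\xi$ is stochastically smaller under $\pi'$. Therefore
$$\mathsf E_\pi[\psi_\pi(\xi)]\leq\mathsf E_{\pi'}[\psi_\pi(\xi)]\leq\mathsf E_{\pi'}[\psi_{\pi'}(\xi)].$$
Taking the supremum over $T$ gives $\tilde V_\rho(\pi)\leq\tilde V_\rho(\pi')$. At the least belief $\delta_0$, one has $\tilde V_\rho(\delta_0)=\tilde U(\delta_0)\leq\tilde U(\pi')\leq\tilde V_\rho(\pi')$.

The set is thus invariant and contains $U$. Hence $U$ and $V_\rho$ are increasing, and $U\leq Y$. Finally, $\Gamma(U,U)\leq\Gamma(U,Y)=U$. ∎

### A.2 Proof of Proposition 1

Fix $\pi\in\mathcal P^\circ$. Write $U(x)$, $V_\rho(x)$, $F(x)$ and $g(x)$ for the values at $\pi_x$. Put $Z(x)=|\pi_x|$, so that $Z'(x)=-|\theta\pi_x|$.

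Since $\pi$ has finite moments, the paths $x\mapsto\pi_x$ and $x\mapsto\theta\pi_x$ are Lipschitz in total variation. Hence $U$, $F$ and $V_\rho$ are Lipschitz in $x$, uniformly in $\rho$. By (3.5) and (3.6), $g$ is continuous in $x$. By (O1), it is nonincreasing in $x$.

Define $G=F+U'$ almost everywhere. Then (3.1) can be written as
$$V_\rho(x)-U(x)=\sup_{T\geq x}\int_x^Te^{-\rho(y-x)}\big(G(y)-\rho U(y)\big)\,dy. \tag{A.1}$$

**Step 1: the accepted projects form a bounded interval.** By (3.1), $V_\rho(x)$ is nonincreasing and lower semicontinuous in $\rho$. Thus
$$A(x):=\{\rho>0:V_\rho(x)>U(x)\}=(0,k(x))$$
for some $k(x)\in[0,\infty]$. The measure $\pi_x$ decreases setwise in $x$, so $U'\leq0$. Therefore
$$G\leq F\leq(1+B)\bar\theta(\pi)Z\leq(1+B)\bar\theta(\pi)\frac rc\,U.$$
By (A.1), the function $k$ is bounded.

**Step 2: an identity for $G$.** Fix $\rho$ and put $n(T)=\int_0^Te^{-\rho y}F(y)\,dy+e^{-\rho T}U(T)$. This function is continuous, and
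$$\int_0^xe^{-\rho y}F(y)\,dy+e^{-\rho x}V_\rho(x)=\sup_{T\geq x}n(T).$$
If $\rho\in A(x)$, the right side exceeds $n(x)$ and is therefore constant near $x$. Hence $V_\rho'(x)=\rho V_\rho(x)-F(x)$. If $\rho\notin A(x)$ and $x>0$, then $V_\rho-U$ has a minimum at $x$. Hence $V_\rho'(x)=U'(x)$ whenever both derivatives exist.

By Fubini's theorem, for almost every $x$ these derivatives exist for $\eta$-almost every $\rho$. Dominated convergence then allows differentiation of $rU=cZ+\int(V_\rho-U)\,d\eta$. Writing $A=A(x)$, this equation and its derivative become
$$(r+\eta(A))U=cZ+\int_AV_\rho\,d\eta,\qquad(r+\eta(A))G=rF+cZ'+\int_A\rho V_\rho\,d\eta.$$
For almost every $x$ and every $\gamma\geq0$, it follows that
$$(r+\eta(A))(G-\gamma U)=rF-c(\gamma Z-Z')-\int_A(\gamma-\rho)V_\rho\,d\eta\ \geq\ D(\gamma,\pi_x). \tag{A.2}$$
Equality holds at $\gamma=k(x)$.

**Step 3: $k\geq g$.** Taking $\gamma=g(x)$ in (A.2) gives $G\geq gU$ almost everywhere. If $\rho<g(x)$, continuity of $g$ makes the integrand in (A.1) positive almost everywhere near $x$. Hence $\rho\in A(x)$, and so $k(x)\geq g(x)$ for every $x$.

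**Step 4: $k\leq g$.** Take $\gamma=k(x)$ in (A.2). By Step 3 and (3.6),
$$(r+\eta(A))(G-kU)\leq-cZ\,(k-g)\qquad\text{almost everywhere.}$$
Put $\varepsilon=c/((r+m)B)\in(0,1]$. Since $(r+\eta(A))U\leq(r+m)BZ$,
$$G/U\leq(1-\varepsilon)k+\varepsilon g\qquad\text{almost everywhere.}$$
Fix $x$ and let $\bar k=\sup_{y\geq x}k(y)$, which is finite by Step 1. As $g$ is nonincreasing, $G/U\leq(1-\varepsilon)\bar k+\varepsilon g(x)$ almost everywhere on $[x,\infty)$. By (A.1), no $\rho$ above this bound belongs to $A(y)$ for any $y\geq x$. Hence $\bar k\leq(1-\varepsilon)\bar k+\varepsilon g(x)$, which gives $k(x)\leq\bar k\leq g(x)$.

**Step 5: conclusion.** Steps 3 and 4 give $k=g$ everywhere and $G=gU$ almost everywhere. The derivative of the Lipschitz function $U$ thus agrees almost everywhere with the continuous function $gU-F$. So $U$ is $C^1$ and $U'=-hU$.

The integrand in (A.1) has the sign of $g(y)-\rho$, and $g$ is nonincreasing. The stated stopping rule is therefore optimal, and
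$$V_\rho(x)-U(x)=\int_x^\infty e^{-\rho(y-x)}(g(y)-\rho)^+U(y)\,dy.$$
The right side is $C^1$ in $x$. ∎

### A.3 Proof of Proposition 2

On $\mathcal P^\circ$, write $z=1/F$, $\hat U=U/F$ and $\hat V_\rho=V_\rho/F$. All three are decreasing by Lemma 3. By Lemma 2, $U(\pi_x)/|\pi_x|$ is nonincreasing in $x$. Differentiating at $x=0$ gives
$$h\geq\bar\theta>0. \tag{A.3}$$

**Step 1: an identity for $h$.** By Proposition 1, the equations $U=\Gamma(U,Y)$ and $D(g(\pi),\pi)=0$ read
$$\big(r+\eta((0,g))\big)\hat U=cz+\int_{\rho<g}\hat V_\rho\,d\eta,\qquad r=cz(g+\bar\theta)+\int_{\rho<g}(g-\rho)\hat V_\rho\,d\eta. \tag{A.4}$$
Multiply the first by $1/\hat U=g+h$ and subtract the second. This gives
$$0=cz(h-\bar\theta)+\int_{\rho<g}\big((\rho+h)\hat V_\rho-1\big)\,d\eta. \tag{A.5}$$

**Step 2: comparison of two beliefs.** Let $\pi\preceq\pi'$ in $\mathcal P^\circ$. In this step, a prime marks a quantity evaluated at $\pi'$. Recall that $g\leq g'$. I bound the terms of (A.5) at $\pi'$ as follows.

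- By (A.3), $z'(h'-\bar\theta')\leq z(h'-\bar\theta')\leq z(h'-\bar\theta)$.
- For $\rho<g$, one has $(\rho+h')\hat V'_\rho\leq(\rho+h')\hat V_\rho$.
- For $g\leq\rho<g'$, one has $\hat V'_\rho\leq\hat V_\rho=\hat U$ and $\rho+h'\leq1/\hat U'$.

Insert these bounds in (A.5) at $\pi'$, and subtract (A.5) at $\pi$. By the first equation in (A.4), the result is
$$0\leq(h'-h)\big(r+\eta((0,g))\big)\hat U+\eta([g,g'))\left(\frac{\hat U}{\hat U'}-1\right).$$
Since $\hat U'\leq\hat U$, it follows that
$$h-h'\leq\frac{\eta([g,g'))}r\left(\frac1{\hat U'}-\frac1{\hat U}\right). \tag{A.6}$$

**Step 3: removal of the error term.** Let $\pi^s=(1-s)\pi+s\pi'$ and $\Phi(s)=F(\pi^s)/U(\pi^s)$. The function $\Phi$ is continuous on $[0,1]$. By (O2), inequality (A.6) applies to each pair $\pi^{(i-1)/N}\preceq\pi^{i/N}$. The corresponding intervals $[g(\pi^{(i-1)/N}),g(\pi^{i/N}))$ are disjoint, so their total $\eta$-mass is at most $m$. Summing over $i$ gives
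$$h(\pi)-h(\pi')\leq\frac mr\max_{1\leq i\leq N}\left[\Phi\Big(\frac iN\Big)-\Phi\Big(\frac{i-1}N\Big)\right].$$
The right side tends to zero as $N\to\infty$, by uniform continuity. Hence $h$ is increasing.

Finally, Proposition 1 gives
$$\frac{U(\pi_x)}{U(\pi)}=\exp\left(-\int_0^xh(\pi_y)\,dy\right),$$
which is decreasing in $\pi$ by (O1). Thus $U$ satisfies (C2). Lemma 2 gives (C1) and (C3). ∎

### A.4 Proof of Proposition 3

**Part (i).** Let $r=1$, $\nu=\delta_1$ and $c<1$. Take
$$\pi=\tfrac12(\delta_0+\delta_2),\qquad\pi'=\tfrac12(\delta_1+\delta_2),$$
so that $\pi'$ first order stochastically dominates $\pi$. For known ability $\theta\in\{1,2\}$, one has $w(\delta_\theta)=(\theta-c)/(2+\theta)$ and $v_1(\delta_\theta)=2w(\delta_\theta)$. Fix $\lambda<1$ and let $c\to0$.

At $\pi$, one has $\bar\theta(\pi)=1$ and $\pi^+=\delta_2$. The function $V_1$ is subadditive and setwise monotone, and $V_1(\delta_0)=c$. Hence $0\leq V_1(\pi)-\frac12V_1(\delta_2)\leq c/2$. It follows that
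$$\Delta(\lambda,\pi)\to\tfrac32\lambda-\tfrac12(1-\lambda)=2\lambda-\tfrac12.$$

Quality $1$ is accepted at $\delta_1$ by (2.4). By Theorem 1, it is accepted at every belief supported on $\{1,2\}$ and is never abandoned there. On these beliefs, $w$ therefore solves (2.2) and (2.3) with $t=\infty$. The linear interpolation of the known-ability values solves the same equations, so the two coincide by the estimate used for (3.4). Hence
$$\Delta(\lambda,\pi')\to\tfrac{13}6\lambda-\tfrac56(1-\lambda)=3\lambda-\tfrac56.$$

At $\lambda=4/15$, the two limits are $1/30$ and $-1/30$. For small $c$, this quality is accepted at $\pi$ and rejected at $\pi'$. The example persists if this quality is met at a small positive rate $\epsilon$, since by (3.4) the value functions then change by $O(\epsilon)$.

**Part (ii).** Let $\nu_b$ be the meeting rate of project $b$. By (2.4), project $a$ is accepted at known ability $\theta$ if and only if
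$$\nu_b<K_\theta:=\frac{(y_a^\theta-c)(r+y_b^\theta)}{y_b^\theta-y_a^\theta}.$$
As $c\to0$ and $r\to\infty$, the ratio $K_\theta/r$ tends to $(y_b^\theta/y_a^\theta-1)^{-1}$. Hence $0<K_H<K_L$ for small $c$ and large $r$. Choose $\nu_b$ between these two numbers.

**Part (iii).** Let $r=2$, $c=29$ and $\nu_b=18$, and let project $a$ be met at any positive rate. Take
$$(y_b^L,y_b^H)=(20,30),\qquad(y_a^L,y_a^H)=(\epsilon,29.2),$$
with $\epsilon>0$ small. By (2.4), $1\notin\mathcal M_a$, because $0.2<18\cdot0.8/32$.

Suppose that $\mathcal M_a=\emptyset$. Then $w$ and $v_b$ are the unique solution of the problem with project $b$ alone. Put $\beta=45/53$. I claim that this solution is $w=\frac9{10}v_b$, with $v_b=0$ on $[0,\beta]$ and
$$v_b(p)=\frac{(53p-45)^2}{320p}=\frac p5-\frac94(1-p)+\frac{405}{64}\frac{(1-p)^2}p\qquad\text{on }[\beta,1].$$
These functions are $C^1$ and increasing, and they satisfy $rw=\nu_b(v_b-w)$. With $y(p)=20+10p$, the Bellman residual of the match is
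$$R(p)=y(p)\left[1+w\Big(\frac{30p}{y(p)}\Big)-v_b(p)\right]-10p(1-p)v_b'(p)-29-2v_b(p).$$
On $[\beta,1]$, the coefficients of $p$, $1-p$ and $(1-p)^2/p$ in $R$ are, respectively,
$$1+\tfrac15(27-30-2),\qquad-9-\tfrac94(18-20-2),\qquad\tfrac{405}{64}(12+30-40-2).$$
All three vanish. On $[0,\beta]$, $R$ is increasing and $R(\beta)=0$, so $R\leq0$. Also $v_b\geq w$, with equality on $[0,\beta]$. Integrating along the path without success shows that no deadline yields more than $v_b$, and that quitting as soon as $p\leq\beta$ attains it. This proves the claim.

Now accept project $a$ at $p=\beta$ for a short time. As $\epsilon\to0$, a success moves the belief arbitrarily close to $1$, where $w(1)=0.18$. The initial flow payoff, including the continuation value after success, tends to
$$29.2\cdot\tfrac{45}{53}\cdot1.18-29>0.$$
Since $w\geq0$, this gives $v_a(\beta)>0=w(\beta)$ for small $\epsilon$. This contradicts $\mathcal M_a=\emptyset$. ∎

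### A.5 Proof of Theorem 3

For $\kappa\in[0,\bar\kappa]$, both projects are weakly acceptable at $p=1$. The known-ability calculation in Section 2.2 gives
$$\omega(\kappa):=w(1)=\frac{\kappa S_1}{r(1+\kappa S_0)},\qquad S_0=\sum_q\frac{\varphi_q}{r+\lambda_q},\qquad S_1=\sum_q\frac{\varphi_q(\lambda_q-c)}{r+\lambda_q}.$$
The function $\omega$ is strictly concave, and $\kappa\mapsto\kappa\omega(\kappa)$ is convex.

By Theorem 1, project $b$ is abandoned only where both projects are rejected, and there $w=0$. Since $w\geq0$ everywhere, the exit payoff can be deleted from (2.2) for this project. Thus
$$v_b(p;\kappa)=\sup_{t\geq0}\int_0^te^{-rs}\Big[pe^{-\lambda_bs}\big(\lambda_b(1+\omega(\kappa))-c\big)-c(1-p)\Big]ds. \tag{A.7}$$
Hence $\kappa v_b(p;\kappa)$ is a supremum of convex functions of $\kappa$, and is convex. Criterion (3.7) for project $a$ becomes
$$\Delta_a(p,\kappa)=\lambda_ap\big(1+\omega(\kappa)\big)-c-\kappa\varphi_b\Big(1-\frac{\lambda_a}{\lambda_b}\Big)\Big(v_b(p;\kappa)+\frac cr\Big).$$
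This function is jointly continuous, and it is strictly concave in $\kappa$ for each $p>0$. By Theorem 1, it has the sign of $p-\alpha(\kappa)$. Since its zero in $[0,1]$ is unique, $\alpha$ is continuous.

Take $\kappa_1<\kappa<\kappa_2$ and put $p=\max\{\alpha(\kappa_1),\alpha(\kappa_2)\}>0$. Then $\Delta_a(p,\kappa_i)\geq0$ for $i=1,2$. Strict concavity gives $\Delta_a(p,\kappa)>0$, so $\alpha(\kappa)<p$. Thus $\alpha$ is strictly quasiconvex. It has a unique minimizer $\kappa^*$ and is strictly monotone on each side of it. Since $\alpha(0)<\alpha(\bar\kappa)$, one has $\kappa^*<\bar\kappa$.

Let $p_0=\alpha(0)=c/\lambda_a$. Then $\kappa^*>0$ if and only if $\Delta_a(p_0,\kappa)>0$ for some $\kappa$. Since $\Delta_a(p_0,0)=0$, concavity makes this equivalent to a positive right derivative at $\kappa=0$:
$$\frac{cS_1}r>\varphi_b\Big(1-\frac{\lambda_a}{\lambda_b}\Big)\Big(v_b(p_0;0)+\frac cr\Big). \tag{A.8}$$
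At $p=p_0$ and $\kappa=0$, the supremum in (A.7) is attained where $e^{-\lambda_bt}=(\lambda_a-c)/(\lambda_b-c)$. Evaluating the integral gives
$$v_b(p_0;0)+\frac cr=\frac{c\lambda_b}{r\lambda_a(r+\lambda_b)}\left[r+c+(\lambda_a-c)\Big(\frac{\lambda_a-c}{\lambda_b-c}\Big)^{r/\lambda_b}\right].$$
Substituting this in (A.8) gives (4.1). ∎
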